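# A Factor 2 Gap after Linearly Many Lasserre Rounds: Concurrent Open Shop, Vertex Cover, and the Variable Cost of Single Machine Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Lasserre hierarchy of the linear ordering relaxation for minimizing weighted completion time. For every $\varepsilon>0$, we show that the integrality gap is at least $2-\varepsilon$ after $\Omega_\varepsilon(n)$ rounds in two settings: the concurrent open shop, and the variable part of the cost on a single machine with precedence constraints. Both results follow from a general theorem. For any minimization problem with a nonnegative linear cost and upward closed constraints of bounded arity over a fixed finite domain, every gap of the basic linear program survives $\Omega_\varepsilon(n)$ rounds, up to $\varepsilon$. In particular, the gap at this level is at least $2-\varepsilon$ for vertex cover and $k-\varepsilon$ for vertex cover in $k$-uniform hypergraphs. No complexity assumption is used. The instances are built on high-dimensional expanders.

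## 1 Introduction

Jobs $1,\dots,n$ have weights $w_j$, and we want a schedule that minimizes $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$. In the *single machine* problem, the jobs have processing times $p_j$ and must respect a partial order $\prec$. In the *concurrent open shop*, each job has parts on several dedicated machines, and it completes when its last part does. Equivalently, the parts are weightless jobs that precede a weighted job of length zero.

Both problems have 2-approximations, and their natural relaxations have gap 2 [8, 21]. Chekuri and Motwani [8] obtained this gap for the linear ordering relaxation of Potts [24] from a bipartite expander. They suggested that expanders hold the key to the approximability of the problem. The single machine problem was later found to be a special case of vertex cover [1, 9]. Its cost is a fixed amount plus a *variable cost*, which comes from the incomparable pairs of jobs. The variable cost is as hard to approximate as vertex cover itself [2].

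How much computation is needed to beat the factor 2? The Unique Games Conjecture rules out polynomial time for vertex cover [17] and for the concurrent open shop [4], unless P = NP. Kumar, Manokaran, Tulsiani and Vishnoi [18] showed that, under the conjecture, the basic linear program is optimal for every strict monotone constraint satisfaction problem. Recent preprints announce a proof of the conjecture [22] and NP-hardness of approximating vertex cover below 2 [23].

These results leave open a $(2-\varepsilon)$-approximation in time $\exp(n^{\delta})$, with $\delta\to0$ as $\varepsilon\to0$. Unique games have an algorithm of this kind [3], and $n^\delta$ rounds of the Lasserre hierarchy implement it [6]. Thus unique games cannot supply gap instances for a linear number of rounds.

The known hierarchy bounds for vertex cover give up either the factor or the number of rounds. Schoenebeck [25] proved a Lasserre gap of $7/6-\varepsilon$ for $\Omega(n)$ rounds, and Tulsiani [27] proved $1.36$ for $n^\delta$ rounds. A gap of $2-\varepsilon$ is known for $n^\delta$ Sherali–Adams rounds [7], and for $\Omega(n)$ rounds of the weaker Lovász–Schrijver linear hierarchy [26].

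We obtain the factor $2-\varepsilon$ for $\Omega(n)$ Lasserre rounds. Both parameters are optimal, the second up to a constant depending on $\varepsilon$. To our knowledge this is new even for Sherali–Adams. More generally, Theorem 2 turns any gap of the basic linear program for a monotone problem into the same gap, up to $\varepsilon$, for $\Omega(n)$ rounds. It is an unconditional, linear-round counterpart of the theorem in [18]. Theorems 3–5 apply it to hypergraph vertex cover and to the two scheduling problems. On a single machine our result concerns only the variable cost.

The construction starts from unsatisfiable equations that the hierarchy believes are satisfiable. We attach random numbers to their local assignments and add these numbers over $d$ locations. We then prove that every Lipschitz function of the random numbers fluctuates by $o(\sqrt d)$, although a solution of the equations would give one that fluctuates by $\Theta(\sqrt d)$. Using all $d$-tuples of locations would raise the instance size to the power $d$. We use only the maximal faces of a bounded-degree high-dimensional expander, so the size stays linear. The difficulty is that all local pieces of the system are then satisfiable. We overcome it by finding two disjoint sets of locations that predict parts of the same local assignment.

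Several ingredients are borrowed. The pattern of the lifting step is from [18]. As we recall it, summing random label weights and decoding the gradient of a Lipschitz function is the approach of [23]; we use no result of [22, 23]. High-dimensional expanders have served as sparse direct products in [5, 11] and have given Lasserre bounds for parity equations in [10, 15]. Other sources are credited where they are used.

## 2 Preliminaries and Notation

A *system* consists of variables with finite domains, and constraints on boundedly many variables each. A *$t$-junta* is a function of at most $t$ variables.

**Definition 1** *A* pseudo-distribution of degree $t$ *is a real linear functional $\tilde{\mathbb E}$ on the span of the $t$-juntas such that*

1. *$\tilde{\mathbb E}\,1=1$;*
2. *$\tilde{\mathbb E}\,g^2\ge0$ for every $g$ in the span of the $(t/2)$-juntas;*
3. *$\tilde{\mathbb E}[g\cdot\mathbf 1(C\text{ is violated})]=0$ whenever the function $g$ and the constraint $C$ together involve at most $t$ variables.*

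Such a functional is a feasible solution for $t/2-O(1)$ Lasserre rounds. Inequality constraints $h\ge0$ are included, because $h$ equals the square of a junta wherever the constraint holds. Also, a pointwise bound on a $(t/2)$-junta bounds its pseudo-expectation.

**Lemma 1** *Suppose each variable of a system $S'$ is defined as a function of at most $K$ variables of a system $S$. Suppose each constraint of $S'$ follows from at most $K$ constraints of $S$, each on at most $K$ variables. Then a pseudo-distribution of degree $t$ for $S$ induces one of degree $\lfloor t/K\rfloor-K$ for $S'$.*

**Proof:** Substitute the defining functions. Conditions 1 and 2 are immediate. Suppose $C'$ follows from $C_1,\dots,C_K$. Split the indicator that $C'$ is violated according to the first violated $C_i$, and apply condition 3 to each term. This adds at most $K^2$ variables. □

**Definition 2** *A* monotone instance *$I$ has variables $v\in V$ with domain $\{0,\dots,q\}$ and nonnegative weights $w_v$ of sum 1. Each constraint $e$ requires a tuple of distinct variables to lie in a nonempty upward closed relation $\mathcal R_e$. The least cost $\sum_vw_vx_v$ of a satisfying assignment is $\mathrm{OPT}(I)$.*

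*The* basic linear program *chooses a distribution $\mu_v$ for each variable and, for each constraint, a distribution $\mu_e$ on $\mathcal R_e$ with these marginals. Its least expected cost is $\mathrm{LP}(I)$.*

A *$d$-partite complex* is a set $X\subseteq V_1\times\dots\times V_d$, where the vertex sets $V_i$ are disjoint. Its elements are called *chambers*, and $N=|X|$. The restriction $c_J$ of a chamber to $J\subseteq[d]$ is a *face of type $J$*. It is *proper* if $J\ne\emptyset,[d]$. The degree $\deg\sigma$ of a face is the number of chambers containing it. For a uniformly random chamber $c$, let $E_J$ be conditional expectation given $c_J$.

**Definition 3** *The complex is a* $\lambda$-product *if $\|E_SE_T-E_{S\cap T}\|\le\lambda$ on $L^2(X)$ for all $S,T\subseteq[d]$.*

We use the following theorem of Kaufman and Oppenheim [16]. For every $d\ge3$ and $\gamma>0$, there are arbitrarily large $d$-partite complexes with vertex degrees at most $\Delta(d,\gamma)$ and the following property. Condition on any face, possibly empty, that misses $k\ge2$ parts. Join the remaining vertices by edges weighted by the number of chambers containing both endpoints and that face. Then the random walk on this graph has second largest eigenvalue at most $\gamma$.

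The next consequence is standard (see [13]).

**Lemma 2** *For every $d\ge3$ and $\lambda>0$, there are arbitrarily large $\lambda$-products with vertex degrees at most some $\Delta(d,\lambda)$.*

**Proof:** Condition on a face as above. Let $f$ and $g$ be functions of two different remaining coordinates, with mean 0 and variance 1. The vector that equals $f$ and $g$ on these two parts, and zero elsewhere, has Rayleigh quotient $\mathbb E[fg]/(k-1)$. Hence two coordinates have maximal correlation at most $d\gamma$ under every such conditioning.

For functions $f(Y,Y')$ and $g(Z)$ we have
$$\mathrm{Cov}(f,g)=\mathrm{Cov}(\mathbb E[f\mid Y],g)+\mathbb E\,\mathrm{Cov}(f,g\mid Y).$$
By induction and Cauchy–Schwarz, disjoint sets of $a$ and $b$ coordinates have conditional maximal correlation at most $ab\,d\gamma$. Finally, $\langle f,(E_SE_T-E_{S\cap T})g\rangle$ is the expected covariance of $E_Sf$ and $E_Tg$ given $c_{S\cap T}$. It is therefore at most $d^3\gamma\|f\|\|g\|$. Take $\gamma=\lambda/d^3$. □

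## 3 A System of Equations on the Expander

Fix $0<\rho<1$, and let $X$ be a $\lambda$-product with $\lambda\le\rho/4$ and vertex degrees at most $\Delta$. Throughout, $N$ is large compared with all other parameters. Let $\mathbb F$ be a prime field with $|\mathbb F|\ge\Delta$ and $|\mathbb F|^\rho\ge4$.

Each proper face $\sigma$ is a variable. Its value, or *label*, is a polynomial $P_\sigma$ over $\mathbb F$ of degree less than $\lfloor\rho\deg\sigma\rfloor$. Number the chambers containing $\sigma$ by distinct field elements, and write $P_\sigma(c)$ for the corresponding evaluation. For each chamber $c$ and each unordered partition $\{J,\bar J\}$ of $[d]$ into two nonempty sets, impose
$$P_{c_J}(c)+P_{c_{\bar J}}(c)=b_{c,J}.\tag{1}$$
For each partition, this is a shifted Tanner code with Reed–Solomon local codes.

**Lemma 3** *The right-hand sides can be chosen so that, for every partition, every labeling satisfies fewer than $3\rho N$ of its $N$ equations.*

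**Proof:** Choose them independently and uniformly. The faces of types $J$ and $\bar J$ have at most $|\mathbb F|^{2\rho N}$ labelings. Each labeling satisfies at least $3\rho N$ equations with probability at most $2^N|\mathbb F|^{-3\rho N}$. The total failure probability is at most $2^d2^N|\mathbb F|^{-\rho N}\le2^{d-N}<1$. □

Fix such a choice. The next proof follows the method of Grigoriev [12] and Schoenebeck [25].

**Lemma 4** *System (1) has a pseudo-distribution of degree $W=\lfloor\rho^2N/(24\Delta)\rfloor$.*

**Proof:** Write the equations as $\ell_e=b_e$. For a coefficient vector $y$, let $\ell_y=\sum_ey_e\ell_e$, and let $|y|$ be the size of its support. Call $y$ *small* if $|y|\le\rho^2N/4$. The *width* of a linear form is the number of faces on which it depends. We first show that
$$\mathrm{width}(\ell_y)\ge|y|/(2\Delta)\qquad\text{for small }y.\tag{2}$$

Different partitions use different faces, so consider one partition. Let $Y$ be the set of chambers whose equations have nonzero coefficients. Call $\sigma$ heavy if it lies in more than $\rho\deg\sigma$ chambers of $Y$. The heavy faces of either type have total degree at most $|Y|/\rho$. By Definition 3, the number of chambers with both faces heavy is at most
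$$\frac{|Y|^2}{\rho^2N}+\frac{\lambda|Y|}{\rho}\le\frac{|Y|}2 .$$
Hence at least $|Y|/(2\Delta)$ faces lie in a chamber of $Y$ and are not heavy. At such a face, the evaluations at chambers of $Y$ are linearly independent, so $\ell_y$ depends on that face. This proves (2).

Call a form of width at most $W$ *derivable* if it equals $\ell_y$ for a small $y$. By (2), this $y$ has $|y|\le\rho^2N/12$. Sums and differences of two such vectors are still small. Thus $y$ is unique, by (2). Moreover, a sum or difference of two derivable forms is derivable whenever its width is at most $W$.

Let $\chi(a)=\exp(2\pi\mathrm ia/|\mathbb F|)$. The functions $\chi(\ell)$, for $\ell$ of width at most $W$, form a basis for the complex span of the $W$-juntas. Set $\tilde{\mathbb E}\chi(\ell)=\chi(\langle y,b\rangle)$ if $\ell=\ell_y$ is derivable, and $\tilde{\mathbb E}\chi(\ell)=0$ otherwise. This functional respects conjugation, and $\tilde{\mathbb E}1=1$.

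Among forms of width at most $W/2$, having a derivable difference is an equivalence relation. Choose a representative $\ell_0$ of each class, and put $u_\ell=\tilde{\mathbb E}\chi(\ell-\ell_0)$. Then $\tilde{\mathbb E}\chi(\ell-\ell')$ equals $u_\ell\overline{u_{\ell'}}$ within a class and zero between classes. This matrix is positive semidefinite, which gives condition 2.

If $\ell$ and equation $e$ together involve at most $W$ faces, then $\tilde{\mathbb E}[\chi(\ell)\chi(a(\ell_e-b_e))]=\tilde{\mathbb E}\chi(\ell)$ for all $a\in\mathbb F$. Averaging over $a$ gives condition 3. □

## 4 A Concentration Theorem

The *view* $P_v$ of a labeling $P$ at a vertex $v$ lists the labels of all proper faces containing $v$. At each vertex, number the possible views by distinct elements of $[M]$, where $M$ does not depend on $N$. A labeling is *valid at $c$* if it satisfies the equations (1) of chamber $c$. Such labelings exist by Lemma 4.

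Fix a positive integer $Q$. A *state* is a pair $x=(c,s)$, where $c$ is a chamber and $s\in\mathbb R^{[d]\times[Q]\times[M]}$. Its *scores* under $P$ are
$$\Phi_r(x,P)=\sum_{i=1}^d s(i,r,P_{c_i}),\qquad r\in[Q].$$

**Definition 4** *The distance between two states is the infimum of the total length of a sequence of moves joining them. There are two kinds of move.*

1. *Change $(c,s)$ to $(c,s')$. The length is the largest change of a score, over all $r$ and all labelings valid at $c$.*
2. *Change $(c,s)$ to $(c',s)$, where $c$ and $c'$ differ only in position $i$ and $s(i,\cdot,\cdot)=0$. The length is 1.*

The second move changes no score. Consequently:

(∗) If two states are at distance less than $R$, there is a set of at most $R+1$ chambers such that, under any labeling valid at all of them, corresponding scores differ by less than $R$.

Let $F$ be a real 1-Lipschitz function on states. Let $c$ be uniform, and let the entries of $s$ be independent and uniform in $[-1,1]$. In Lemmas 5 and 6 we assume, for some $0<\varepsilon<1$, that
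$$\mathbb E_c\,\mathrm{Var}_s\,F(c,s)\ge\varepsilon d.\tag{3}$$

Write $s=\varphi(z)$ entrywise, where $z$ is standard Gaussian and $(1+\varphi)/2$ is the Gaussian distribution function. Note that $0<\varphi'<1$. With $z'$ an independent standard Gaussian array, define
$$f(c,z)=F(c,\varphi(z)),\qquad g(c,z)=\mathbb E_{z'}\,(\nabla f)\Big(c,\frac{z+z'}{\sqrt2}\Big).$$
The gradient is in the second argument and exists almost everywhere.

Put $\omega=(c,z)$. Its $i$th *position* is $\omega_i=(c_i,z(i,\cdot,\cdot))$, and we write $g_i=g(i,\cdot,\cdot)$. From now on $E_T$ is conditional expectation given $\omega_T$. The Gaussian blocks are independent of each other and of $c$. So these operators still satisfy Definition 3, also on vector-valued functions. Norms without a subscript are Euclidean.

For fixed $c$, let $e_{r,P}$ be the 0–1 array with ones at the $d$ entries $(i,r,P_{c_i})$.

**Lemma 5** *The function $g$ has the following properties.*

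*(a) For each $\omega$, the entrywise absolute value of $g(\omega)$ is at most a convex combination of arrays $e_{r,P}$ with $P$ valid at $c$. In particular, $\|g_i(\omega)\|_1\le1$.*

*(b) If $\omega$ and $\omega'$ differ in one position, then $\|g(\omega)-g(\omega')\|\le5$.*

*(c) $\mathbb E\|g\|^2\ge\varepsilon_1d$, where $\varepsilon_1=\varepsilon2^{-2/\varepsilon}$.*

**Proof:** By the first kind of move, $F(c,\cdot)$ is 1-Lipschitz for the seminorm $\max_{r,P}|\langle s,e_{r,P}\rangle|$, with $P$ valid at $c$. By the separation theorem, its gradient lies in the convex hull of the arrays $\pm e_{r,P}$. The arrays satisfying the bound in (a) form a compact convex set. This set contains $\nabla f$ almost everywhere, and hence contains $g$.

Changing position $i$ changes $f$ by at most 3: set the $i$th block of $s$ to zero, change the vertex, and insert the new block. Gaussian integration by parts gives
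$$g(c,z)=\sqrt2\,\mathbb E_{z'}\Big[z'f\Big(c,\frac{z+z'}{\sqrt2}\Big)\Big].$$
Thus $g(\omega)-g(\omega')=\sqrt2\,\mathbb E[z'h(z')]$ for a function with $|h|\le3$. Bessel's inequality bounds its norm by $3\sqrt2<5$.

For (c), let $a_k$ be the squared norm of the degree $k$ Hermite component of $f(c,\cdot)$, averaged over $c$. Then $\sum_{k\ge1}a_k\ge\varepsilon d$, and $\sum_kka_k=\mathbb E\|\nabla f\|^2\le d$. So the degrees $1\le k\le2/\varepsilon$ contribute at least $\varepsilon d/2$ to the first sum. Now use $\mathbb E\|g\|^2=\sum_kk2^{1-k}a_k$. □

In what follows, a *random set* $T\subseteq[d]$ contains each position independently with probability $1/3$.

**Lemma 6** *There is $\theta>0$, depending only on $\varepsilon$, such that if $\lambda$ is small enough in terms of $d$ and $\varepsilon$, then*
$$\mathbb E_T\sum_{i\in T}\mathbb E_\omega\|E_Tg_i\|^2\ge3\theta d.$$

**Proof:** Define numbers $m_i(S)$ by Möbius inversion, so that
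$$\mathbb E\|E_Tg_i\|^2=\sum_{S\subseteq T}m_i(S)\qquad\text{for all }T.$$
Expand the nonnegative quantity $\mathbb E\|\sum_{T\subseteq S}(-1)^{|S\setminus T|}E_Tg_i\|^2$. Replacing each $E_TE_{T'}$ by $E_{T\cap T'}$ changes it by at most $4^d\lambda$, and turns it into $m_i(S)$. Therefore $m_i(S)\ge-4^d\lambda$.

By Lemma 5,
$$\sum_{i,S}m_i(S)\ge\varepsilon_1d,\qquad
\sum_{i,S}|S|\,m_i(S)=\sum_{u=1}^d\mathbb E\|g-E_{[d]\setminus u}\,g\|^2\le25d.$$
Put $K=50/\varepsilon_1$. The terms with $|S|\le K$ contribute at least $\varepsilon_1d/2-O_d(\lambda)$ to the first sum. The quantity in the lemma equals
$$\sum_{i,S}3^{-|S\cup\{i\}|}m_i(S)\ \ge\ 3^{-K-1}\varepsilon_1d/2-O_d(\lambda).$$
Take $\theta=3^{-K-3}\varepsilon_1$. □

We also need a known fact about intersecting families. We prove it by Marton's coupling method [20].

**Lemma 7** *If a random set belongs to a family $\mathcal F$ with probability at least $\theta$, then there are $T,T'\in\mathcal F$ with $|T\cap T'|\le\frac32\ln(1/\theta)$.*

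**Proof:** Generate $T$ and $T'$ one position at a time, each distributed as a random set conditioned on $\mathcal F$. Let $a$ and $a'$ be their probabilities of containing the next position, each given its own past. Couple this step so that both contain it with probability
$$(a+a'-1)^+\le(a-\tfrac12)^++(a'-\tfrac12)^+.$$
We have $(a-\frac12)^+\le\frac32(a-\frac13)^2\le\frac34D(a\,\|\,\frac13)$, where $D$ is binary relative entropy and the last step is Pinsker's inequality. By the chain rule, the expected relative entropies for either set sum to at most $\ln(1/\theta)$. Hence $\mathbb E|T\cap T'|\le\frac32\ln(1/\theta)$. □

**Theorem 1** *For every $0<\varepsilon<1$ and every $d\ge d_0(\varepsilon)$, there are $\rho,\lambda>0$ for which the following holds. In the construction above, for every $Q$, every 1-Lipschitz function $F$ satisfies*
$$\mathbb E_c\,\mathrm{Var}_s\,F(c,s)<\varepsilon d.$$

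**Proof:** Take $\theta$ from Lemma 6, and let $d\ge3$ satisfy $11\sqrt d\ln(1/\theta)\le\theta d/2$. Choose $\rho$ with $3\rho<\theta^3/(8\cdot3^dd^2)$, and then choose $\lambda\le\rho/4$ sufficiently small. Suppose that (3) holds. We will contradict Lemma 3.

For each $\omega$, choose $r$ and a labeling $P$ valid at $c$ to maximize $\mathbb E_T\,H(T)$, where
$$H(T)=\sum_{i\in T}\big|(E_Tg)(\omega)(i,r,P_{c_i})\big|.$$
By Lemma 5(a),
$$\mathbb E_TH(T)\ge\mathbb E_T\sum_{i\in T}\langle g_i(\omega),(E_Tg_i)(\omega)\rangle.$$
Averaging over $\omega$ and applying Lemma 6 gives $\mathbb E_{\omega,T}H(T)\ge3\theta d$. Also $0\le H\le d$. Hence, with probability at least $\theta$ over $\omega$,
$$\Pr_T[H(T)\ge\theta d]\ge\theta.\tag{4}$$

Next we show that no single position has much effect on $H$. For $u\in T$,
$$E_Tg-E_{T\setminus u}\,g=E_T(g-E_{[d]\setminus u}\,g)+(E_TE_{[d]\setminus u}-E_{T\setminus u})g.$$
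The first term has norm at most 5 everywhere, by Lemma 5(b). The second has mean squared norm at most $\lambda^2d$. Outside an event of probability $2^dd^2\lambda^2\le\theta/2$, the second term has norm at most 1 for all $T$ and $u$. Cauchy–Schwarz then gives
$$|H(T)-H(T\setminus u)|\le1+6\sqrt d\le7\sqrt d\qquad\text{for all }T\text{ and }u\in T.\tag{5}$$

Both (4) and (5) hold with probability at least $\theta/2$. For such an $\omega$, apply Lemma 7 to the family in (4), and delete the intersection from one of the two sets. By (5) and the choice of $d$, we obtain disjoint sets $T,T'$ with $H(T),H(T')\ge\theta d/2$. So there are $i\in T$ and $j\in T'$ with
$$|(E_Tg)(\omega)(i,r,P_{c_i})|\ge\theta/2,\qquad |(E_{T'}g)(\omega)(j,r,P_{c_j})|\ge\theta/2.\tag{6}$$

There are at most $3^dd^2$ choices of $(T,T',i,j)$. By averaging, we can fix this choice and the array $z$ so that, for at least a $\theta/(2\cdot3^dd^2)$ fraction of chambers $c$, condition (6) holds for some $r$ and some $P$ valid at $c$.

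We now label the faces of the partition $\{T,\bar T\}$. Since $z$ is fixed, a face $\sigma$ of type $T$ determines $E_Tg_i$. List the views $a$ at its $i$th vertex for which $|(E_Tg)(i,r,a)|\ge\theta/2$ for some $r$. There are at most $2/\theta$ of them, because $\|E_Tg_i\|_1\le1$. Each view contains a label for $\sigma$. Choose a listed view uniformly and use that label, or use any label if the list is empty.

Treat each face of type $\bar T$ in the same way, using $E_{T'}g_j$. This is possible because $j\in T'\subseteq\bar T$. Make all choices independently.

At a chamber satisfying (6), both faces receive their labels from $P$ with probability at least $\theta^2/4$, and then their equation holds. The expected fraction of satisfied equations is at least $\theta^3/(8\cdot3^dd^2)>3\rho$. This contradicts Lemma 3. □

We will use a finite form of the theorem. Let $\Gamma$ be the set of midpoints of $d$ equal subintervals of $[-1,1]$. Let $\Omega_c$ be the set of states with chamber $c$ and all entries in $\Gamma$, and let $\Omega=\bigcup_c\Omega_c$.

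**Lemma 8** *For all $0<\delta,\eta<1$, the parameters can be chosen so that $R=\eta\sqrt d\ge4$ and the following holds for every $B\subseteq\Omega$. For all but a $\delta$ fraction of chambers $c$, if $B$ contains at least a $\delta$ fraction of $\Omega_c$, then all but a $\delta$ fraction of $\Omega_c$ is at distance less than $R$ from $B$.*

**Proof:** Apply Theorem 1 with $\varepsilon=\delta^3\eta^2/4$ to $F(x)=\min\{R,\mathrm{dist}(x,B)\}$. Rounding the entries of a state to $\Gamma$ is a move of length at most 1. So at a chamber where the statement fails, the events $F\le1$ and $F\ge R-1$ each have probability at least $\delta$. The variance there is at least $\delta^2(R-2)^2\ge\delta^2\eta^2d/4$. Markov's inequality finishes the proof. □

## 5 Lifting an Integrality Gap

Fix a monotone instance $I$ with constraints of arity at most $k$. Take a rational optimal solution of its basic linear program, with common denominator $Q$.

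For each variable $v$, list values $t_v(1),\dots,t_v(Q)$ with empirical distribution $\mu_v$. For each constraint $e$, list $Q$ tuples of $\mathcal R_e$, called rows, with empirical distribution $\mu_e$. The marginals agree, so there are permutations $\pi_{e,v}$ of $[Q]$ such that row $r$ gives $v$ the value $t_v(\pi_{e,v}(r))$.

A permutation $\pi$ of $[Q]$ acts on states by permuting the middle index of $s$, so that $\Phi_{\pi(r)}(\pi y,P)=\Phi_r(y,P)$. It maps each $\Omega_c$ bijectively to itself.

**Definition 5** *Take $\delta<1/k$ and $\eta>0$, and let $\Omega$ and $R$ be given by Lemma 8. The* lifted instance *$I'$ has variables $(v,x)\in V\times\Omega$, with weights $w_v/|\Omega|$. For each constraint $e$, each $y\in\Omega$, and each choice of states $x_v\in\Omega$ satisfying*
$$\mathrm{dist}(x_v,\pi_{e,v}\,y)<R\qquad\text{for all }v\in e,$$
*it imposes $\mathcal R_e$ on the variables $(v,x_v)$, $v\in e$.*

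The size of $\Omega_c$ does not depend on $N$, so $I'$ has $\Theta(N)$ variables. States at bounded distance have chambers joined by boundedly many vertex replacements. Hence each variable occurs in boundedly many constraints.

**Lemma 9** *The instance $I'$ has a pseudo-distribution of degree $\Omega(N)$ and cost at most $\mathrm{LP}(I)+O(qQ^2\eta)$.*

**Proof:** Given a labeling $P$, say that $r$ *wins* at $x$ if $\Phi_r(x,P)$ exceeds every other score by more than $2R$. Give $(v,x)$ the value $t_v(r)$ if $r$ wins, and the value $q$ if nothing wins. This value depends on boundedly many labels.

Consider a constraint from Definition 5. Suppose that $P$ is valid at the at most $k(R+1)$ chambers supplied by (∗). Let $r^*$ maximize $\Phi_r(y,P)$. If $r$ wins at $x_v$, then $r$ has the unique largest score at $\pi_{e,v}\,y$, and so $r=\pi_{e,v}(r^*)$. Thus each variable of the constraint receives either its value in row $r^*$ or the value $q$. The constraint holds because $\mathcal R_e$ is upward closed. Lemmas 1 and 4 now give a pseudo-distribution of degree $\Omega(N)$.

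To bound the cost, fix any labeling and any chamber $c$. For uniform $x\in\Omega_c$, the $Q$ scores are independent. Each is a sum of $d$ independent uniform elements of $\Gamma$, which have variance at least $1/4$. By the Berry–Esseen theorem, two given scores lie within $2R$ of each other with probability $O(\eta+d^{-1/2})=O(\eta)$. So nothing wins with probability $O(Q^2\eta)$. By symmetry, each index wins with probability at most $1/Q$.

The average cost over $\Omega_c$ is therefore at most $\mathrm{LP}(I)+O(qQ^2\eta)$. This is a pointwise bound on a function of boundedly many labels, so it holds in pseudo-expectation. Now average over $c$. □

**Lemma 10** $\mathrm{OPT}(I')\ge(1-\delta)\big(1-(q+1)|V|\delta\big)\,\mathrm{OPT}(I)$.

**Proof:** Fix a solution of $I'$. Let $B_{v,a}$ be the set of states $x$ for which $(v,x)$ has value at most $a$. All but a $(q+1)|V|\delta$ fraction of chambers satisfy Lemma 8 for all these sets. Fix such a chamber $c$. Let $a_v$ be the least $a$ for which $B_{v,a}$ contains at least a $\delta$ fraction of $\Omega_c$.

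We claim that $(a_v)$ satisfies $I$. Consider a constraint $e$. Since $k\delta<1$, a union bound gives $y\in\Omega_c$ such that each $\pi_{e,v}\,y$ is at distance less than $R$ from some $x_v\in B_{v,a_v}$. The values of the variables $(v,x_v)$ form a tuple of $\mathcal R_e$. The tuple $(a_v)_{v\in e}$ dominates it, and so lies in $\mathcal R_e$.

It follows that $\sum_vw_va_v\ge\mathrm{OPT}(I)$. By the choice of $a_v$, the average value of $(v,x)$ over $\Omega_c$ is at least $(1-\delta)a_v$. Averaging over chambers proves the lemma. □

Choosing $\delta$ and $\eta$ small in Lemmas 9 and 10 gives our main result.

**Theorem 2** *For every monotone instance $I$ and every $\varepsilon>0$, there is $\kappa>0$ with the following property. For infinitely many $n$, there is a monotone instance $I'$ on $n$ variables, using only the relations of $I$, such that*

- *$\mathrm{OPT}(I')\ge\mathrm{OPT}(I)-\varepsilon$;*
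- *$I'$ has a pseudo-distribution of degree $\kappa n$ and cost at most $\mathrm{LP}(I)+\varepsilon$.*

*Each variable of $I'$ occurs in at most $1/\kappa$ constraints. If the weights of $I$ are equal, so are those of $I'$.*

**Theorem 3** *For every $k\ge2$ and $\varepsilon>0$, there are infinitely many bounded-degree $k$-uniform hypergraphs on $n$ vertices in which every vertex cover has size at least $(1-\varepsilon)n$, while $\Omega_{k,\varepsilon}(n)$ Lasserre rounds have value at most $(1/k+\varepsilon)n$. In particular, vertex cover in graphs has gap at least $2-\varepsilon$ after $\Omega_\varepsilon(n)$ rounds.*

**Proof:** Apply Theorem 2 to the complete $k$-uniform hypergraph on $m$ vertices, for large $m$. Its optimum is $1-(k-1)/m$. Choosing one uniformly random vertex in each edge gives a solution of the linear program of cost $1/k$. □

## 6 Integrality Gap of the Linear Ordering Hierarchy

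The linear ordering formulation has a 0–1 variable $\delta_{ij}$, indicating that job $i$ comes before job $j$. Its constraints are
$$\delta_{ij}+\delta_{ji}=1,\qquad \delta_{ij}+\delta_{jl}\le1+\delta_{il},\qquad \delta_{ij}=1\ \text{ if }i\prec j.\tag{7}$$
In the concurrent open shop, let $p_{jh}$ be the length of the part of job $j$ on machine $h$. We minimize $\sum_jw_jC_j$ subject to (7) and
$$C_j\ge p_{jh}+\sum_{i\ne j}\delta_{ij}\,p_{ih}\qquad\text{whenever }p_{jh}>0.\tag{8}$$

**Theorem 4** *For every $\varepsilon>0$ and infinitely many $n$, there is a concurrent open shop instance with $n$ jobs on which (7)–(8) has gap at least $2-\varepsilon$ after $\Omega_\varepsilon(n)$ Lasserre rounds. It has unit weights, lengths in $\{0,1\}$, and $O_\varepsilon(n)$ machines.*

**Proof:** Let $\mathcal R\subseteq\{0,\dots,k\}^k$ contain the tuples whose $l$th smallest entry is at least $l$ for every $l$. Impose $\mathcal R$ on every $k$-subset of $m$ equally weighted variables. At most $k-1$ variables can be smaller than $k$, so the optimum is at least $k(1-k/m)$. Uniformly random permutations of $(1,\dots,k)$ give a solution of the linear program of cost $(k+1)/2$.

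Apply Theorem 2 with error $\varepsilon'$. Create a job of weight 1 for each lifted variable. For each lifted constraint, create a machine on which its $k$ jobs have unit parts. In any schedule, the values $\min\{k,\lfloor C_j\rfloor\}$ satisfy the lifted instance. Hence the average completion time is at least $k(1-k/m)-\varepsilon'$.

Conversely, let $C_j$ be the value of variable $j$, and order the jobs by these values, breaking ties by index. Each $\delta_{ij}$ depends on two variables, and (7) always holds. The inequalities (8) for a machine follow from its own constraint $\mathcal R$. By Lemma 1, we obtain a pseudo-distribution of degree $\Omega(n)$ with average completion time at most $(k+1)/2+\varepsilon'$. Take $k$ large, $m$ much larger, and $\varepsilon'$ small. □

On one machine, the completion times are linear in the ordering variables:
$$\sum_jw_jC_j=\sum_jp_jw_j+\sum_{i\prec j}p_iw_j+\sum_{i,j\text{ incomparable}}p_iw_j\,\delta_{ij}.$$
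The last sum, over ordered pairs, is the variable cost. The reduction below is essentially that of [2]. We check that it preserves pseudo-distributions.

**Theorem 5** *For every $\varepsilon>0$ and infinitely many $n$, there is a single machine instance with $2n$ jobs and a precedence order of height two on which minimizing the variable cost subject to (7) has gap at least $2-\varepsilon$ after $\Omega_\varepsilon(n)$ Lasserre rounds.*

**Proof:** Take a graph on $[n]$ from Theorem 3, with error $\varepsilon'$. For each vertex $i$, create a job $a_i$ of length $n^{2i}$ and weight 0, and a job $b_i$ of length 0 and weight $n^{-2i}$. Let $a_i\prec b_j$ whenever $i>j$ or $\{i,j\}$ is an edge.

Placing $a_i$ before $b_i$ contributes 1 to the variable cost. The only other contributions come from pairs $(a_i,b_j)$ with $i<j$, and their coefficients sum to at most 1.

For an edge $\{i,j\}$, both $a_i\prec b_j$ and $a_j\prec b_i$ hold. So a schedule cannot place both $b_i$ before $a_i$ and $b_j$ before $a_j$. The indices with $a_i$ before $b_i$ therefore form a vertex cover, and the variable cost is at least $(1-\varepsilon')n$.

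Given a set $U$ of vertices, form an order in three stages:

1. Place the jobs $a_i$ with $i\in U$, by index.
2. For each $i\notin U$, in decreasing order, place $b_i$ and then $a_i$.
3. Place the jobs $b_i$ with $i\in U$, by index.

The relative order of two jobs depends on the membership of at most two vertices in $U$. A constraint $a_i\prec b_j$ can fail only if $i<j$ and $U$ misses the edge $\{i,j\}$. Also, $a_i$ comes before $b_i$ exactly when $i\in U$. Lemma 1 gives a pseudo-distribution of degree $\Omega(n)$ with variable cost at most $(1/2+\varepsilon')n+1$. Take $\varepsilon'$ small and $n$ large. □

## 7 Conclusions

Expander graphs defeat the linear ordering relaxation [8]. For the objectives in Theorems 4 and 5, high-dimensional expanders defeat linearly many rounds of its Lasserre hierarchy. For every monotone problem with a fixed finite set of relations, $o(n)$ rounds give no constant improvement on the worst-case ratio of the basic linear program.

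Three questions remain.

- Does a gap of $2-\varepsilon$ hold at linear degree for the total cost on one machine? Lemma 8 gives expansion within each set $\Omega_c$. The argument of [8] would need it between arbitrary dense subsets of $\Omega$.
- How does $\kappa$ depend on $\varepsilon$? Our constant is extremely small. Some decay is necessary, by the algorithm of Manurangsi and Trevisan [19].
- Can system (1) be replaced by an encoding of an arbitrary formula with nearly linear size? Our bounds concern only the hierarchy. Such an encoding would give reductions, in the style of [14], whose exponent does not depend on $\varepsilon$.

## References

[1] C. Ambühl and M. Mastrolilli. Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica*, 53 (2009).

[2] C. Ambühl, M. Mastrolilli, N. Mutsanas, and O. Svensson. On the approximability of single-machine scheduling with precedence constraints. *Mathematics of Operations Research*, 36 (2011).

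[3] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.

[4] N. Bansal and S. Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. *ICALP*, 2010.

[5] M. Bafna, D. Minzer, N. Vyas, and Z. Yun. Quasi-linear size PCPs with small soundness from HDX. *STOC*, 2025.

[6] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[7] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.

[8] C. Chekuri and R. Motwani. Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. *Discrete Applied Mathematics*, 98 (1999).

[9] J. R. Correa and A. S. Schulz. Single-machine scheduling with precedence constraints. *Mathematics of Operations Research*, 30 (2005).

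[10] I. Dinur, Y. Filmus, P. Harsha, and M. Tulsiani. Explicit SoS lower bounds from high-dimensional expanders. *ITCS*, 2021.

[11] I. Dinur and T. Kaufman. High dimensional expanders imply agreement expanders. *FOCS*, 2017.

[12] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259 (2001).

[13] T. Gur, N. Lifshitz, and S. Liu. Hypercontractivity on high dimensional expanders. *STOC*, 2022.

[14] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57 (2010).

[15] M. Hopkins and T.-C. Lin. Explicit lower bounds against $\Omega(n)$-rounds of sum-of-squares. *FOCS*, 2022.

[16] T. Kaufman and I. Oppenheim. Construction of new local spectral high dimensional expanders. *STOC*, 2018.

[17] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74 (2008).

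[18] A. Kumar, R. Manokaran, M. Tulsiani, and N. K. Vishnoi. On LP-based approximability for strict CSPs. *SODA*, 2011.

[19] P. Manurangsi and L. Trevisan. Mildly exponential time approximation algorithms for vertex cover, balanced separator and uniform sparsest cut. *APPROX*, 2018.

[20] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32 (1986).

[21] M. Mastrolilli, M. Queyranne, A. S. Schulz, O. Svensson, and N. A. Uhan. Minimizing the sum of weighted completion times in a concurrent open shop. *Operations Research Letters*, 38:390–395 (2010).

[22] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[23] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, September 2026.

[24] C. N. Potts. An algorithm for the single machine sequencing problem with precedence constraints. *Mathematical Programming Study*, 13:78–87 (1980).

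[25] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

[26] G. Schoenebeck, L. Trevisan, and M. Tulsiani. Tight integrality gaps for Lovász–Schrijver LP relaxations of vertex cover and max cut. *STOC*, 2007.

[27] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. *STOC*, 2009.
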